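\documentclass[12pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pref}{\tilde\Pi_{\mathrm{ref}}}
\newcommand{\pref}{\tilde\pi_{\mathrm{ref}}}
\newcommand{\Pcand}{\tilde\Pi^{\lambda}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{The exact approximation threshold for global Bayesian sensitivity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global sensitivity analysis asks how far a posterior can move when its hyperparameters range over a neighbourhood. Recent work makes this cheap by optimising a score-based surrogate, but the surrogate gives only one-sided bounds, and it has not been known how much accuracy a tractable method must give up. We determine this exactly for log-concave generalised posteriors and box neighbourhoods. Suppose that the hyperparameters change the curvature of the log-posterior by at most a fraction $\kappa$. At small tolerances, the worst-case R\'enyi divergence of order $\alpha$ can then be approximated in polynomial time to within any factor above $\pi/\{2(1-\kappa)(1-\alpha\kappa)\}$, and every smaller factor is NP-hard. This covers the Hellinger distance and both Kullback--Leibler divergences. The optimal method uses one run from the reference posterior and no scores, and its effective sample size does not depend on the dimension of the parameter. Hardness holds even when all candidate posteriors are known in closed form. Under log-concavity alone, it is NP-hard to tell whether the total variation sensitivity is close to zero or close to one.
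\end{abstract}

\section{INTRODUCTION}

The conclusions of a Bayesian analysis should survive other reasonable choices of prior, likelihood or learning rate. There are two ways to check this. Local methods differentiate the posterior at a reference choice, which reduces to computing posterior covariances \citep{mcculloch,gustafson,giordano}. Global methods compute the largest change over a whole neighbourhood of alternatives \citep{berger}. The usual view is that local methods are cheap but say nothing rigorous about finite perturbations, whereas global methods answer the right question at a prohibitive cost.

\citet{fdsens} set out to obtain a global measure that is both strong and tractable. They maximise the Fisher divergence (FD), which can be estimated from a single set of reference samples and is a convex quadratic form when the hyperparameters enter the log-posterior linearly. \citet{fdsensplus} extend the method to nonparametric neighbourhoods. Three gaps remain. The FD bounds the usual divergences only from above, and it can be infinite when they are small. The constant in that bound depends on the candidate posteriors, which are never sampled. Finally, unless the problem factorises, a box of $k$ hyperparameters requires a search over $2^k$ vertices.

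These gaps lead to a question that does not refer to any particular surrogate: \emph{how accurately can an efficient method determine the global sensitivity of a posterior?}

We answer it for the linear families and box neighbourhoods of \citet{fdsens}, when the reference posterior is log-concave and its curvature changes by at most a fraction $\kappa<1$ over the box. For sensitivity measured by the R\'enyi divergence of order $\alpha$, the best approximation factor achievable in polynomial time at small tolerances is
\[
r^\star=\frac{\pi}{2}\cdot\frac{1}{(1-\kappa)(1-\alpha\kappa)}.
\]
The second factor is the largest amount by which the local approximation can understate the global sensitivity. The first is the loss incurred by maximising that approximation with a semidefinite programme. Combining the two steps gives an algorithm that needs one reference run. Our main result is that improving on their product is NP-hard. In the worst case, therefore, nothing is gained from further posterior runs, scores, or even exact normalising constants.

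The threshold is unchanged for multimodal posteriors made of log-concave components whose weights are bounded below. It diverges as $\kappa\to1$, so log-concavity by itself does not make global sensitivity analysis tractable.

\section{BACKGROUND}

\paragraph{Notation} The parameter space $\Theta\subseteq\R^{d_\Theta}$ is open and convex. Posteriors are written $\tilde\Pi$ and their densities $\tilde\pi$. Expectations, variances and covariances of functions of $\theta$ are taken under the reference posterior $\Pref$ unless indicated otherwise. We write $y_+=\max(y,0)$, $y_-=\max(-y,0)$ and $[R]=\{1,\dots,R\}$, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Bayesian Inference and Sensitivity Analysis}

Consider a generalised posterior \citep{bissiri} whose loss is linear in its hyperparameters and whose prior is a natural exponential family. This is Assumption~3 of \citet{fdsens}. Let the $k$ hyperparameters range over a box centred at their reference values. After shifting and rescaling, the reference and the candidates are
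\begin{equation}\label{eq:family}
\pref(\theta)\propto e^{-V(\theta)},\qquad
\tilde\pi^\lambda(\theta)\propto e^{-V(\theta)+\lambda^\top T(\theta)},\qquad
\lambda\in\Gamma:=[-1,1]^k,
\end{equation}
where $V:\Theta\to\R$ and $T:\Theta\to\R^k$ may depend on the data. For $\alpha\ge0$ we measure sensitivity by a rescaled R\'enyi divergence,
\[
\rho_\alpha(\lambda):=\frac{1}{\alpha(\alpha-1)}\log\E\Big[\Big(\frac{\tilde\pi^\lambda}{\pref}\Big)^{\alpha}\Big],
\qquad
S^\alpha(\Gamma):=\sup_{\lambda\in\Gamma}\rho_\alpha(\lambda).
\]
The limiting cases are $\rho_0(\lambda)=\mathrm{KL}(\Pref\|\Pcand)$ and $\rho_1(\lambda)=\mathrm{KL}(\Pcand\|\Pref)$. Also $\rho_{1/2}=-4\log(1-\mathrm H^2)$ for the Hellinger distance $\mathrm H$, and $\rho_2=\frac12\log(1+\chi^2)$. We set $\rho_\alpha(\lambda)=\infty$ if the candidate is improper.

A practitioner needs to know whether $S^\alpha(\Gamma)$ is below some tolerance $b>0$. For $r\ge1$, the problem $\Gap(b,r)$ is to answer
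\[
\text{``robust'' if } S^\alpha(\Gamma)\le b/r,\qquad
\text{``sensitive'' if } S^\alpha(\Gamma)\ge b,
\]
with either answer allowed in between. Any method that encloses $S^\alpha(\Gamma)$ in an interval whose endpoints have ratio less than $r$ solves this problem. We seek the smallest tractable $r$. Earlier work falls into three groups.
\begin{itemize}
\item Reweighting methods estimate a divergence at a given $\lambda$ without refitting the model \citep{roos,kallioinen}. Importance sampling is accurate only when a divergence of the same kind is not too large \citep{chatterjee}, and it leaves the maximisation over $\Gamma$ untouched.
\item Stability theorems bound the divergence in terms of the size of the perturbation \citep{sprungk,cvetkovic}. Their constants involve normalising constants or uniform bounds on the losses. The KL bound in Proposition~3 of \citet{fdsens} requires uniform strong log-concavity and has no converse.
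\item Hardness results are known for other robustness questions, such as inference in credal networks \citep{campos} and the deletion of observations in least squares \citep{moitra}. We know of no earlier approximation threshold for divergence-based posterior sensitivity, apart from the Gaussian case implicit in the results below.
\end{itemize}

\subsection{Quadratic Maximisation over a Box}

For a positive semi-definite $k\times k$ matrix $B$, let
\[
\SDP(B):=\max\{\operatorname{tr}(BM): M\succeq0,\ M_{jj}=1\text{ for all }j\}.
\]
This semidefinite programme can be solved to any accuracy in polynomial time, and \citet{nesterov} showed that
\begin{equation}\label{eq:nesterov}
\max_{\lambda\in\Gamma}\lambda^\top B\lambda\;\le\;\SDP(B)\;\le\;\frac{\pi}{2}\max_{\lambda\in\Gamma}\lambda^\top B\lambda .
\end{equation}
Beating $\pi/2$ is hard under the Unique Games Conjecture \citep{khotnaor}, and is in fact NP-hard \citep{briet}. In a Gaussian location family $\rho_\alpha$ is exactly quadratic, so these results settle that case. In general $\rho_\alpha$ is not close to quadratic on $\Gamma$, however small $S^\alpha(\Gamma)$ is, because a perturbation can act strongly on an event of small probability.

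\section{METHODOLOGY}

We first compare the global sensitivity with a local quantity. We then estimate that quantity from one run, and finally show that the resulting method is optimal.

\subsection{The Posterior Variance as a Sensitivity Measure}

\begin{assumption}\label{ass:curv}
For some $\kappa\in(0,1)$, the function $\kappa V+\lambda^\top T$ is convex on $\Theta$ for every $\lambda\in\Gamma$.
\end{assumption}

Taking $\lambda=0$ shows that $\Pref$ is log-concave. For smooth models the assumption reads $-\kappa\nabla^2V\preceq\nabla^2(\lambda^\top T)\preceq\kappa\nabla^2V$, but neither smoothness nor strong convexity is required. It holds whenever $V$ is a sum of convex losses and penalties and each of their weights is varied by at most a fraction $\kappa$. Terms linear in $\theta$, such as the natural location parameter of a Gaussian prior, may be varied by any amount.

Our local measure is the classical posterior covariance,
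\[
\mathcal I:=\Cov(T),\qquad \sigma_\lambda^2:=\lambda^\top\mathcal I\lambda,\qquad \sigma_\Gamma:=\max_{\lambda\in\Gamma}\sigma_\lambda .
\]
Both $\sigma_\Gamma$ and $S^\alpha(\Gamma)$ are invariant under reparametrisation of $\theta$, so Assumption~\ref{ass:curv} need only hold in one parametrisation. Put $h_\lambda:=\lambda^\top(T-\E T)$ and $\psi_\lambda(t):=\log\E e^{th_\lambda}$. Then $\psi_\lambda''(t)$ is the variance of $h_\lambda$ under $\tilde\Pi^{t\lambda}$. The next result bounds it using only the reference variance.

\begin{proposition}[Growth of the variance along a ray]\label{prop:ray}
Suppose Assumption~\ref{ass:curv} holds. Then $T$ has finite moments of all orders. For $\lambda\in\Gamma$, let $s=(\sigma_\lambda^2+\kappa^2)^{1/2}$. Then $\psi_\lambda$ is finite on $(-1/s,1/s)$, and
\[
\psi_\lambda''(t)\le\frac{\sigma_\lambda^2}{(1-|t|s)^3}\quad\text{for }|t|<1/s,
\qquad\qquad \E h_\lambda^4\le64\,\sigma_\lambda^2s^2 .
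\]
\end{proposition}

The proof is in Appendix~\ref{app:ray}. For linear $T$, such a bound follows from the self-concordance inequality of \citet{bubeck}. \citet{paouris} also use the variance to control one tail of a convex function under a log-concave measure. Here $h_\lambda$ is only a difference of convex functions. We restore log-concavity by adding independent exponential noise of scale $\kappa$, and then subtract the contribution of that noise exactly.

From now on we fix $\alpha\ge0$ with $\alpha\kappa<1$. Let $t_\alpha:=\max(1,\alpha)$ and
\[
\Phi(y):=\frac{1}{(1-y)(1-\alpha y)}\quad(y<1/t_\alpha),\qquad
\overline S(\sigma):=\frac{\sigma^2}{2}\,\Phi\big(\sqrt{\sigma^2+\kappa^2}\big),
\]
with $\Phi(y):=\infty$ for $y\ge1/t_\alpha$. Both $\Phi$ and $\sigma\mapsto\overline S(\sigma)$, $\sigma\ge0$, are non-decreasing.

\begin{proposition}[Local sensitivity brackets global sensitivity]\label{prop:bracket}
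Suppose Assumption~\ref{ass:curv} holds. There are $c_1,C_1>0$, depending only on $(\alpha,\kappa)$, such that $C_1c_1^2\le1/4$ and, with $\sigma=\min(\sigma_\Gamma,c_1)$,
\[
\frac{\sigma^2}{2}-C_1\sigma^4\;\le\;S^\alpha(\Gamma)\;\le\;\overline S(\sigma_\Gamma).
\]
For $\alpha=0$ we also have $S^0(\Gamma)\ge\frac12\log(1+\sigma_\Gamma^2)$.
\end{proposition}

See Appendix~\ref{app:bracket} for the proof. To leading order, $S^\alpha(\Gamma)$ lies between $\sigma_\Gamma^2/2$ and $\Phi(\kappa)\sigma_\Gamma^2/2$, whatever the values of $d_\Theta$ and $k$.

\subsection{Estimation of the Sensitivity Measure}

\begin{assumption}\label{ass:mcmc}
Each of $\theta_1,\dots,\theta_m$ has law $\Pref$, and for some $\tau\ge1$ and every $f\in L^2(\Pref)$, the average $\frac1m\sum_{i=1}^mf(\theta_i)$ has variance at most $\tau\Var(f)/m$.
\end{assumption}

Independent draws have $\tau=1$. A stationary reversible chain with spectral gap $\gamma$ has $\tau=2/\gamma$. If the chain instead starts within total variation distance $\eta'$ of $\Pref$, the failure probabilities below increase by at most $\eta'$.

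Let $\widehat{\mathcal I}$ be the empirical covariance matrix of $T(\theta_1),\dots,T(\theta_m)$, with divisor $m$. For a failure probability $\eta\in(0,1)$, set
\[
\varepsilon:=12k\sqrt{\frac{\tau}{m\eta}},\qquad
\hat\sigma_-:=\Bigg(\sqrt{\frac{\SDP(\widehat{\mathcal I})}{\pi/2+\varepsilon}}-\varepsilon\Bigg)_{\!+},\qquad
\hat\sigma_+:=\sqrt{\frac{\SDP(\widehat{\mathcal I})}{1-\varepsilon}}+2\varepsilon .
\]
Given the values $T(\theta_i)$, this takes $O(mk^2)$ operations and one $k\times k$ semidefinite programme.

\begin{theorem}[A certificate from one reference run]\label{thm:cert}
Suppose Assumptions~\ref{ass:curv} and~\ref{ass:mcmc} hold and $\varepsilon\le1/2$. With probability at least $1-\eta$,
\[
\hat\sigma_-\le\sigma_\Gamma\le\hat\sigma_+,\qquad\text{and hence}\qquad S^\alpha(\Gamma)\le\overline S(\hat\sigma_+).
\]
\end{theorem}

The proof is in Appendix~\ref{app:cert}. The only inputs besides the samples are $\kappa$ and $\tau$, and the required effective sample size $m/\tau$ does not involve $d_\Theta$.

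\subsection{The Approximation Threshold}

The certificate loses accuracy twice, once in Proposition~\ref{prop:bracket} and once in \eqref{eq:nesterov}. Our main theorem shows that both losses are unavoidable, and that they multiply.

\begin{theorem}[Exact approximation threshold]\label{thm:main}
Fix a rational $\kappa\in(0,1)$ and $\alpha\ge0$ with $\alpha\kappa<1$, and let
\[
r^\star:=\frac{\pi}{2(1-\kappa)(1-\alpha\kappa)} .
\]
\begin{enumerate}
\item[(a)] For every $r>r^\star$ there are $b_0,C>0$, depending only on $(\alpha,\kappa,r)$, with the following property. Suppose Assumptions~\ref{ass:curv} and~\ref{ass:mcmc} hold, $0<b\le b_0$, and $m\ge C\tau k^2/(\eta b)$. Then answering ``robust'' exactly when $\overline S(\hat\sigma_+)<b$ solves $\Gap(b,r)$ with probability at least $1-\eta$. For $\alpha=0$ and $r=10/(1-\kappa)$, one can take $b_0=1$.
\item[(b)] For every $1<r<r^\star$ and every $b>0$, $\Gap(b,r)$ is NP-hard on models satisfying Assumption~\ref{ass:curv}. This holds even if each candidate is a product of univariate asymmetric Laplace distributions whose rates are given as rational affine functions of $\lambda$.
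\item[(c)] If $\alpha=0$ and $b$ is part of the input, and so may be large, then $\Gap(b,r)$ is NP-hard for every $r>1$ on models satisfying Assumption~\ref{ass:curv}.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:alg}, and parts (b) and (c) in Appendix~\ref{app:hard}. Part (c) shows that some restriction on the tolerance in (a) is necessary. In the models of part (b), samples, scores and normalising constants of all candidates can be computed efficiently. Access to them therefore cannot lower the threshold unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Part (b) does not follow from the hardness of quadratic maximisation. We need instances on which a gap of $\pi/2$ in the variance coincides with the largest possible gap in non-linearity. In our sensitive instances, one candidate changes some rates by almost the full fraction $\kappa$. In our robust instances, every candidate has smaller variance and also spreads almost all of it over tiny changes. All rates must stay within the fraction $\kappa$ in both cases. As in \citet{guruswami} and \citet{briet}, we start from the smooth Label Cover problem of \citet{khot}. The additional step is a preconditioner, $Q_u$ in \eqref{eq:Q}, which enforces this uniform bound while preserving both gaps.

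Letting $\kappa\to1$ shows what happens without the curvature condition.

\begin{corollary}[Log-concavity is not enough]\label{cor:tv}
For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish
\[
\sup_{\lambda\in\Gamma}\mathrm{TV}(\Pref,\Pcand)\le\epsilon
\qquad\text{from}\qquad
\sup_{\lambda\in\Gamma}\mathrm{TV}(\Pref,\Pcand)\ge1-\epsilon,
\]
even if every candidate in \eqref{eq:family} is an explicitly given log-concave product distribution.
\end{corollary}

See Appendix~\ref{app:tv} for the proof.

\section{STRENGTH AND INTERPRETABILITY}

\subsection{Strength of the Measure of Sensitivity}

Scores barely detect a transfer of mass between well-separated modes, and \citet{fdsens} list such posteriors as an open direction. The variance does detect this transfer.

\begin{proposition}[Multimodal posteriors]\label{prop:mix}
Replace Assumption~\ref{ass:curv} by the following condition. The reference is a mixture $\sum_j\omega_j\tilde\Pi_j$ with all $\omega_j\ge\omega>0$. Each $\tilde\Pi_j$ has density proportional to $e^{-V_j}$ on an open convex set, and $\kappa V_j+\lambda^\top T$ is convex on that set for all $\lambda\in\Gamma$. Then for every $r>r^\star$, a test based on $\SDP(\widehat{\mathcal I})$ solves $\Gap(b,r)$ as in Theorem~\ref{thm:main}(a), with $b_0$ and $C$ now depending also on $\omega$.
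\end{proposition}

The proof is in Appendix~\ref{app:mix}. This class contains the models of Theorem~\ref{thm:main}(b), so its threshold is again $r^\star$. The distance between the modes enters only through the mixing constant $\tau$ of the reference run.

\subsection{Interpretability of the Measure of Sensitivity}

The certificate also controls the classical ranges of posterior probabilities, and it can be compared with the FD sensitivity $S^{\mathrm{FD}}(\Gamma):=\sup_{\lambda\in\Gamma}\E\|\nabla h_\lambda\|_2^2$.

\begin{proposition}[Posterior probabilities and the FD]\label{prop:interp}
Suppose Assumption~\ref{ass:curv} holds.
\begin{enumerate}
\item[(i)] For every measurable $f:\Theta\to[0,1]$,
\[
\Big|\sup_{\lambda\in\Gamma}\E_{\Pcand}f-\inf_{\lambda\in\Gamma}\E_{\Pcand}f-2\|\Cov(T,f)\|_1\Big|\le2S^0(\Gamma).
\]
\item[(ii)] Suppose $T$ is continuously differentiable and $\Var(f)\le C_P\E\|\nabla f\|_2^2$ for all continuously differentiable $f\in L^2(\Pref)$. Then $\sigma_\Gamma^2\le C_PS^{\mathrm{FD}}(\Gamma)$, and so $S^\alpha(\Gamma)\le\overline S\big(\sqrt{C_PS^{\mathrm{FD}}(\Gamma)}\big)$.
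\end{enumerate}
\end{proposition}

See Appendix~\ref{app:interp} for the proof. Every log-concave distribution has a finite Poincar\'e constant $C_P$ \citep{bobkov}. Part (ii) therefore gives a guarantee for the FD that needs no strong log-concavity, and in which the candidates appear only through $\kappa$.

\section{EXAMPLES}

\paragraph{Case weights in logistic regression.}
Take a log-concave prior and $n$ observations, and let each log-likelihood term have its own weight in $[1/2,3/2]$. Then $k=n$ and $\kappa=1/2$, and $T_i$ is half the $i$th log-likelihood term. The box has $2^n$ vertices, but the certificate needs only the covariance matrix of the pointwise log-likelihoods. Here $r^\star=\pi$ for $\alpha=0$, $r^\star=4\pi/3$ for $\alpha=1/2$, and $r^\star=2\pi$ for $\alpha=1$.

\paragraph{The shape of a Gamma prior.}
Let the posterior of a Poisson rate be $\mathrm{Gamma}(2+\lambda/2,1)$. Then $V=\theta-\log\theta$, $T=\frac12\log\theta$, $\kappa=1/2$ and $\sigma_\Gamma^2=(\pi^2/6-1)/4$. Proposition~\ref{prop:bracket} gives $0.074\le S^0(\Gamma)\le0.225$, and the true value is about $0.091$. In this parametrisation $S^{\mathrm{FD}}(\Gamma)=\frac14\E\theta^{-2}=\infty$.

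\paragraph{The extreme cases.}
A Gaussian location family has $S^\alpha(\Gamma)=\sigma_\Gamma^2/2$. At the other extreme, take the quantile loss $V=\theta_++\frac{p}{1-p}\theta_-$ on $\R$ with $T=\kappa\theta_+$. Here $\sigma_\Gamma^2=\kappa^2(2p-p^2)$, and \eqref{eq:laplace} below gives $S^\alpha(\Gamma)\sim\Phi(\kappa)\sigma_\Gamma^2/2$ as $p\to0$. Our hard instances are products of copies of this model.

\section{CONCLUSION}

For log-concave posteriors and box neighbourhoods, we have determined the best accuracy with which robustness can be certified in polynomial time. It is attained by estimating a posterior covariance matrix from one run, maximising its quadratic form by semidefinite programming, and inflating the result by an explicit factor.

Several questions remain. The constant $r^\star$ is exact in the limit of small tolerances. At a fixed tolerance $b\le1$ we have only placed the KL threshold between $\pi/\{2(1-\kappa)\}$ and $10/(1-\kappa)$. We have not optimised the factor $k^2$ in the sample size. Our hardness result is a worst-case statement, and particular models or neighbourhoods of other shapes may be easier. Heavy-tailed priors and general hierarchical models fall outside our assumptions.

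\newpage
\appendix
\begin{center}\LARGE\textbf{Supplementary Materials}\end{center}

\section{Proofs of Theoretical Results}

Besides \eqref{eq:nesterov}, the proofs use three published results.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem} \citep{prekopa}. Integrating a log-concave function over some of its variables gives a log-concave function of the others.
\item \emph{A Berry--Esseen bound} \citep[Theorem~5.16]{odonnell}. There is a universal constant $C_0$ such that, for $z$ uniform on $\{-1,1\}^L$ and every $c\in\R^L$,
\begin{equation}\label{eq:BE}
\E_z|z^\top c|\le\sqrt{2/\pi}\,\|c\|_2+C_0\|c\|_\infty .
\end{equation}
\item \emph{Hardness of Label Cover} \citep{arora,raz}. An instance is a bipartite graph whose left vertices all have the same degree, with a map $\varphi_e:[R]\to[R]$ for each edge $e$. A labelling $\ell$ of the vertices by $[R]$ satisfies $e=(u,w)$ if $\varphi_e(\ell(u))=\ell(w)$. For every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish YES instances, where some labelling satisfies all edges, from NO instances, where no labelling satisfies more than a fraction $\gamma$.
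\end{itemize}

\subsection{Proof of Proposition~\ref{prop:ray}}\label{app:ray}

Throughout, $Z$ is a standard exponential variable independent of $\theta$.

\begin{lemma}\label{lem:surv}
Let $\theta$ have density proportional to $e^{-W}$ on $\Theta$. Suppose $a>0$ and that $W$ and $aW-h$ are convex. Then $y\mapsto\Prob(h(\theta)+aZ>y)$ is log-concave.
\end{lemma}

\begin{proof}
Conditionally on $\theta$, the probability is $\min\{1,e^{(h(\theta)-y)/a}\}$. The function is therefore proportional to
\[
\int_\Theta\min\big\{e^{-W(\theta)},\;e^{-(aW(\theta)-h(\theta)+y)/a}\big\}\,d\theta .
\]
The integrand is jointly log-concave in $(\theta,y)$, so Pr\'ekopa's theorem applies.
\end{proof}

The skewness bound in the next lemma is classical \citep{vanzwet}. We include a short proof.

\begin{lemma}\label{lem:skew}
Let $Y$ have a log-concave survival function, mean zero, variance $s^2>0$ and $\E|Y|^3<\infty$. Then $\E Y^3\le2s^3$, and $\E e^{tY}<\infty$ for $0\le t<1/s$.
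\end{lemma}

\begin{proof}
Let $X=s(Z-1)$ and $D(y)=\Prob(Y>y)-\Prob(X>y)$. For $j=1,2,3$ we have $\E Y^j-\E X^j=j\int y^{j-1}D(y)\,dy$. Hence $\int D=\int yD=0$. On $(-\infty,-s]$ we have $D\le0$. On $(-s,\infty)$ the function $\log\Prob(X>y)$ is affine, so $\{D>0\}$ is an interval.

If this interval is empty, then $D=0$ almost everywhere. If it is unbounded with left endpoint $y_1$, then $(y-y_1)D\ge0$ has integral zero, and again $D=0$ almost everywhere. In these cases $Y$ has the law of $X$, and both claims hold.

Otherwise the interval has finite endpoints $y_1\le y_2$, and $(y-y_1)(y-y_2)D(y)\le0$ for all $y$. Integrating gives $\int y^2D\le0$, so $\E Y^3\le\E X^3=2s^3$. The exponential moments are finite because $D\le0$ beyond $y_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ray}]
By Lemma~\ref{lem:surv}, both $\pm\lambda^\top T+\kappa Z$ have log-concave survival functions. Such a function decays at least exponentially, so $\lambda^\top T$ has moments of all orders for each $\lambda\in\Gamma$.

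Fix $\lambda$ and drop it from the notation. The variables $\pm h+\kappa(Z-1)$ have variance $s^2$. By Lemma~\ref{lem:skew}, $\psi$ is finite, and hence smooth, on $(-1/s,1/s)$. Since $\lambda$ may be replaced by $-\lambda$, it suffices to treat $0\le t<1/s$. Note that $1/s\le1/\kappa$. Put $V_t=V-th$ and $\kappa_t=\kappa/(1-\kappa t)$. The functions
\[
V_t=(1-\kappa t)V+t(\kappa V-h)
\qquad\text{and}\qquad
\kappa_tV_t-h=\frac{\kappa V-h}{1-\kappa t}
\]
are convex. By Lemma~\ref{lem:surv}, $h+\kappa_tZ$ has a log-concave survival function under $\tilde\Pi^{t\lambda}$. Its variance is $v(t):=\psi''(t)+\kappa_t^2$. Its third central moment is $\psi'''(t)+2\kappa_t^3$, which equals $v'(t)$ because $\frac{d}{dt}\kappa_t=\kappa_t^2$.

Lemma~\ref{lem:skew} now gives $v'\le2v^{3/2}$, that is, $(v^{-1/2})'\ge-1$. Since $v(0)=s^2$, we get $v(t)\le s^2/(1-ts)^2$. Therefore
\[
\psi''(t)\le\frac{s^2}{(1-ts)^2}-\frac{\kappa^2}{(1-t\kappa)^2}
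=\int_{\kappa^2}^{s^2}\frac{dx}{(1-t\sqrt x)^3}\le\frac{\sigma^2}{(1-ts)^3}.
\]

For the fourth moment, integrate twice to obtain $\psi(\pm t)\le\sigma^2t^2/\{2(1-ts)\}$. At $t=1/(2s)$ this bound equals $\sigma^2t^2\le1/4$. Since $e^x\le1+7x/6$ on $[0,1/4]$,
\[
1+\frac{t^2\sigma^2}{2}+\frac{t^4\,\E h^4}{24}\le\E\cosh(th)\le1+\frac76\,\sigma^2t^2 .
\]
Hence $\E h^4\le16\sigma^2/t^2=64\sigma^2s^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bracket}}\label{app:bracket}

\begin{proof}
For $\alpha\notin\{0,1\}$ we have $\rho_\alpha(\lambda)=\{\psi_\lambda(\alpha)-\alpha\psi_\lambda(1)\}/\{\alpha(\alpha-1)\}$. This is the second divided difference of $\psi_\lambda$ at the nodes $0,1,\alpha$. The same holds, with a repeated node, for $\rho_0=\psi_\lambda(1)$ and $\rho_1=\psi_\lambda'(1)-\psi_\lambda(1)$.

Let $\xi=\xi_1+\alpha\xi_2$, where $(\xi_1,\xi_2)$ is uniform on the triangle $\{\xi_1,\xi_2\ge0,\ \xi_1+\xi_2\le1\}$. Then $0\le\xi\le t_\alpha$. If $\psi_\lambda$ is finite near $[0,t_\alpha]$ and $y<1/t_\alpha$, the integral formula for divided differences gives
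\begin{equation}\label{eq:dd}
\rho_\alpha(\lambda)=\tfrac12\,\E_\xi\,\psi_\lambda''(\xi),
\qquad\qquad
\E_\xi\,(1-y\xi)^{-3}=\Phi(y).
\end{equation}
For the second identity, apply the formula to $t^2/(1-yt)$. Its second derivative is $2(1-yt)^{-3}$ and its divided difference is $\Phi(y)$. Proposition~\ref{prop:ray} and \eqref{eq:dd} give $\rho_\alpha(\lambda)\le\overline S(\sigma_\lambda)$, which proves the upper bound.

For the lower bound, choose $c_1>0$ such that $d_1:=1-t_\alpha(c_1^2+\kappa^2)^{1/2}>0$. By shrinking a maximiser of $\sigma_\lambda$ towards zero, we find $\lambda\in\Gamma$ with $\sigma_\lambda=\sigma=\min(\sigma_\Gamma,c_1)$. Then $\psi_\lambda''\le B:=\sigma^2/d_1^3$ on $[-t_\alpha,t_\alpha]$. For independent $\theta,\theta'\sim\Pref$, put
\[
\Psi(t):=\psi_\lambda(t)+\psi_\lambda(-t)=\log M(t),\qquad
M(t):=\E\cosh\big(t\{h_\lambda(\theta)-h_\lambda(\theta')\}\big).
\]
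On $[0,t_\alpha]$ we have $M''\ge2\sigma^2$, $0\le\Psi\le Bt_\alpha^2$ and $|\Psi'|\le2Bt_\alpha$. Using $\sigma^2\le B$,
\[
\Psi''=M''e^{-\Psi}-(\Psi')^2\ge2\sigma^2(1-Bt_\alpha^2)-4B^2t_\alpha^2\ge2\sigma^2-6B^2t_\alpha^2 .
\]
By \eqref{eq:dd},
\[
S^\alpha(\Gamma)\ge\frac{\rho_\alpha(\lambda)+\rho_\alpha(-\lambda)}2=\tfrac14\,\E_\xi\Psi''(\xi)\ge\frac{\sigma^2}2-C_1\sigma^4,
\qquad C_1:=\frac{3t_\alpha^2}{2d_1^6}.
\]
The argument remains valid, with the same $C_1$, if $c_1$ is decreased. We can thus arrange $C_1c_1^2\le1/4$.

For $\alpha=0$, take $\lambda$ with $\sigma_\lambda=\sigma_\Gamma$. Then $2S^0(\Gamma)\ge\log M(1)\ge\log(1+\sigma_\Gamma^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

\begin{proof}
Write $\sigma=\sigma_\Gamma$, $s=(\sigma^2+\kappa^2)^{1/2}$, $X=T-\E T$ and $X_i=X(\theta_i)$. The quantity $\|X\|_2^2$ is the average of $h_\lambda^2$ over the vertices of $\Gamma$. Jensen's inequality and Proposition~\ref{prop:ray} therefore give $\E\|X\|_2^2\le\sigma^2$ and $\E\|X\|_2^4\le64\sigma^2s^2$.

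Let $\bar X=\frac1m\sum_iX_i$ and $\Delta=\frac1m\sum_iX_iX_i^\top-\mathcal I$, so that $\widehat{\mathcal I}-\mathcal I=\Delta-\bar X\bar X^\top$. Applying Assumption~\ref{ass:mcmc} to each entry,
\[
\E\|\Delta\|_F^2\le64\tau\sigma^2s^2/m,\qquad \E\|\bar X\|_2^2\le\tau\sigma^2/m .
\]
Put $\varepsilon_0=\{\tau/(m\eta)\}^{1/2}\le1/24$. By Markov's inequality, with probability at least $1-\eta$ we have both $\|\Delta\|_F\le\sqrt{128}\,\sigma s\varepsilon_0$ and $\|\bar X\|_2^2\le2\sigma^2\varepsilon_0^2$. On this event $\|\widehat{\mathcal I}-\mathcal I\|_F\le12\sigma s\varepsilon_0$.

Every feasible $M$ in the semidefinite programme has $\|M\|_F\le k$. Since $s\le\sigma+1$, it follows that $|\SDP(\widehat{\mathcal I})-\SDP(\mathcal I)|\le\varepsilon\sigma(\sigma+1)$. By \eqref{eq:nesterov},
\begin{equation}\label{eq:sdp}
(1-\varepsilon)\sigma^2-\varepsilon\sigma\le\SDP(\widehat{\mathcal I})\le\Big(\frac\pi2+\varepsilon\Big)\sigma^2+\varepsilon\sigma\le\Big(\frac\pi2+\varepsilon\Big)(\sigma+\varepsilon)^2 .
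\end{equation}
The upper bound gives $\sigma\ge\hat\sigma_-$. The lower bound gives
\[
\sigma\le\{\SDP(\widehat{\mathcal I})/(1-\varepsilon)\}^{1/2}+\varepsilon/(1-\varepsilon)\le\hat\sigma_+ .
\]
Proposition~\ref{prop:bracket} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:alg}

\begin{proof}
Take $b_0\le1$ and $C=144/c^2$, where $c\in(0,1/2]$ will be chosen small. Then $\varepsilon\le c\sqrt b$. We work on the event that \eqref{eq:sdp} holds. If $S^\alpha(\Gamma)\ge b$, then $\overline S(\hat\sigma_+)\ge b$, and the answer is correct.

Now suppose $S^\alpha(\Gamma)\le b/r$. By \eqref{eq:sdp},
\begin{equation}\label{eq:splus}
\hat\sigma_+\le\sqrt{\frac{\pi/2+\varepsilon}{1-\varepsilon}}\;(\sigma_\Gamma+\varepsilon)+2\varepsilon .
\end{equation}
If $b<c_1^2/4$, Proposition~\ref{prop:bracket} forces $\sigma_\Gamma<c_1$ and $\sigma_\Gamma^2\le4b/r$. Applying it again gives $\sigma_\Gamma^2\le2b/r+32C_1b^2/r^2$. Hence, as $b\to0$ and uniformly over models,
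\[
\hat\sigma_+^2\le(1+o(1))\,b\,\big(\sqrt{\pi/r}+4c\big)^2,
\qquad
\frac{\overline S(\hat\sigma_+)}{b}\le(1+o(1))\,\frac{\Phi(\kappa)}{2}\big(\sqrt{\pi/r}+4c\big)^2 .
\]
Since $\pi\Phi(\kappa)/(2r)=r^\star/r<1$, we can choose $c$ and then $b_0$ so that the last bound is below $1$.

Finally, let $\alpha=0$, $r=10/(1-\kappa)$ and $b\le1$. The last bound of Proposition~\ref{prop:bracket} gives $\sigma_\Gamma^2\le e^{2b/r}-1\le3b/r$. Since $3\pi/20<1/2$, \eqref{eq:splus} gives $\hat\sigma_+^2<(1-\kappa)b/2$ once $c$ is small in terms of $\kappa$. Then
\[
1-(\hat\sigma_+^2+\kappa^2)^{1/2}\ge\tfrac12(1-\kappa^2-\hat\sigma_+^2)\ge\tfrac14(1-\kappa),
\]
so $\overline S(\hat\sigma_+)\le2\hat\sigma_+^2/(1-\kappa)<b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:hard}

We first construct the linear maps through which the hyperparameters will act.

\begin{lemma}\label{lem:reduction}
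Fix $\zeta\in(0,1/4)$. From a Label Cover instance with $\gamma=\zeta^3$, one can compute in polynomial time an integer $k$, a finite set $\mathcal U$, and rational linear maps $x_u:\R^k\to\R^L$ for $u\in\mathcal U$, with the following properties.
\begin{enumerate}
\item[(i)] $\|x_u(\lambda)\|_2\le1$ for all $u\in\mathcal U$ and $\lambda\in\Gamma=[-1,1]^k$.
\item[(ii)] For a YES instance, some $\lambda\in\Gamma$ has $\max_ix_{u,i}(\lambda)\ge1-\zeta$ for every $u$.
\item[(iii)] For a NO instance and any $\lambda\in\Gamma$, all but at most a fraction $\zeta$ of the $u\in\mathcal U$ satisfy
\[
\|x_u(\lambda)\|_\infty\le2\zeta\qquad\text{and}\qquad\|x_u(\lambda)\|_2^2\le\frac2\pi+10C_0\zeta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} This step follows \citet{khot}. Let $J=\lceil48R^5/\zeta^4\rceil$, and let $\mathcal U$ be the set of $J$-tuples of left vertices. From $u=(u_1,\dots,u_J)$ we draw one edge $e$ for each pair consisting of an index $j\in[J]$ and an original edge $e_0=(u_j,w_0)$. It ends at the new right vertex $w=(j;u_1,\dots,u_{j-1},w_0,u_{j+1},\dots,u_J)$. Labels now lie in $[R]^J$, which we identify with $[L]$ for $L=R^J$. The map $\varphi_e$ applies $\varphi_{e_0}$ to coordinate $j$ and fixes the other coordinates.

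Write $\E_e$ and $\Prob_e$ for a uniform edge $e=(u,w)$ out of a given $u$. Two distinct labels can have the same image only if they differ in coordinate $j$ alone. Hence
\begin{equation}\label{eq:smooth}
|\varphi_e^{-1}(i)|\le R\ \text{ for all } i,\qquad
\Prob_e\big(\varphi_e(i)=\varphi_e(i')\big)\le1/J\ \text{ for } i\ne i' .
\end{equation}
A labelling that satisfies all original edges gives, coordinate by coordinate, one that satisfies all new edges. Conversely, take any new labelling and fix $j$ and $(u_l)_{l\ne j}$. The $j$th coordinates of the labels then form a labelling of the original instance, which satisfies $e_0$ whenever $e$ is satisfied. In a NO instance, therefore, no labelling satisfies more than a fraction $\zeta^3$ of the new edges.

\emph{Step 2: the preconditioner.} Let $P_e$ be the $L\times L$ matrix with $(P_ev)_{i'}=\sum_{i:\varphi_e(i)=i'}v_i$, and let $\mathbf 1_i$ be the $i$th basis vector. Define
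\begin{equation}\label{eq:Q}
K_u:=\E_e\,P_e^\top P_e,\qquad Q_u:=2(I+K_u)^{-1}.
\end{equation}
Both matrices are symmetric and positive semi-definite. Since $4y\le(1+y)^2$ for all $y$,
\begin{equation}\label{eq:contract}
\|Q_u\|_{\mathrm{op}}\le2,\qquad
\E_e\|P_eQ_uv\|_2^2=v^\top Q_uK_uQ_uv\le\|v\|_2^2 .
\end{equation}
The $(i,i')$ entry of $K_u$ is $\Prob_e(\varphi_e(i)=\varphi_e(i'))$. By \eqref{eq:smooth}, $K_u$ has unit diagonal, off-diagonal entries in $[0,1/J]$, and row sums at most $R$. Thus $\|(K_u-I)\mathbf 1_i\|_2^2\le R/J\le\zeta^2/R$.

We have $Q_u-I=(I+K_u)^{-1}(I-K_u)$, and the first factor is a contraction. So each column, and by symmetry each row, of $Q_u-I$ has norm at most $\zeta/\sqrt R$. Therefore
\begin{equation}\label{eq:near}
\|Q_uv-v\|_\infty\le\zeta\|v\|_2/\sqrt R\qquad\text{for all }v\in\R^L .
\end{equation}

\emph{Step 3: the maps.} There is one hyperparameter $\lambda_{w,z}$ for each right vertex $w$ and each $z\in\{-1,1\}^L$. With $z$ uniform, set
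\[
a_w:=\E_z[\lambda_{w,z}\,z],\qquad g_u:=\E_e\,P_e^\top a_w,\qquad x_u:=Q_ug_u .
\]
These maps are linear in $\lambda$ and have rational coefficients. They can be computed in polynomial time because $R$, $J$ and $L$ are constants. For $\lambda\in\Gamma$ and $v\in\R^L$, \eqref{eq:contract} gives
\begin{equation}\label{eq:dual}
v^\top x_u=\E_e\E_z\big[\lambda_{w,z}\,z^\top P_eQ_uv\big]
\le\E_e\E_z\big|z^\top P_eQ_uv\big|
\le\big(\E_e\|P_eQ_uv\|_2^2\big)^{1/2}\le\|v\|_2 .
\end{equation}
This proves (i).

\emph{Step 4: YES instances.} Let $\ell$ satisfy all edges, and take $\lambda_{w,z}=z_{\ell(w)}$. Fix $u$ and put $i=\ell(u)$. For each edge $e=(u,w)$ we have $a_w=\mathbf 1_{\ell(w)}=P_e\mathbf 1_i$. Hence $x_u=Q_uK_u\mathbf 1_i=(2I-Q_u)\mathbf 1_i$. By \eqref{eq:near}, $x_{u,i}\ge1-\zeta$. This proves (ii).

\emph{Step 5: NO instances.} Fix $\lambda\in\Gamma$. Bessel's inequality gives $\|a_w\|_2\le1$. Call $u$ \emph{heavy} if $\|g_u\|_\infty>\zeta$. Give each heavy $u$ a label $i$ with $|g_{u,i}|>\zeta$, and label the other left vertices arbitrarily. Give each $w$ a random label that equals $i'$ with probability at least $a_{w,i'}^2$, for every $i'$. The expected fraction of satisfied edges at a heavy $u$ is at least
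\[
\E_e\,a_{w,\varphi_e(i)}^2\ge\big(\E_e\,a_{w,\varphi_e(i)}\big)^2=g_{u,i}^2>\zeta^2 .
\]
No labelling satisfies more than a fraction $\zeta^3$ of the edges, so at most a fraction $\zeta$ of the vertices $u$ are heavy.

Suppose $u$ is not heavy. By \eqref{eq:smooth}, $\|P_e^\top a_w\|_2\le\sqrt R$, so $\|g_u\|_2\le\sqrt R$. Then \eqref{eq:near} gives $\|x_u\|_\infty\le2\zeta$. Put $v=Q_ux_u$. By (i), \eqref{eq:contract} and \eqref{eq:near}, $\|v\|_2\le2$ and $\|v\|_\infty\le3\zeta$.

The set $H=\{i:|v_i|>\zeta/R\}$ has at most $4R^2/\zeta^2$ elements. By \eqref{eq:smooth}, $\varphi_e$ fails to be injective on $H$ with probability at most $|H|^2/J\le1/(3R)$. When it is injective on $H$, we have $\|P_ev\|_\infty\le3\zeta+R\cdot\zeta/R=4\zeta$. In all cases $\|P_ev\|_\infty\le3\zeta R$. Hence $\E_e\|P_ev\|_\infty\le5\zeta$.

Now apply the first inequality of \eqref{eq:dual} to the vector $x_u$, followed by \eqref{eq:BE} and \eqref{eq:contract}:
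\[
\|x_u\|_2^2\le\E_e\E_z|z^\top P_ev|\le\sqrt{2/\pi}\,\|x_u\|_2+5C_0\zeta
\le\frac1\pi+\frac12\|x_u\|_2^2+5C_0\zeta .
\]
Rearranging proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We begin with one coordinate. For $p\in(0,1)$, let $V_p(\theta)=\theta_++\frac p{1-p}\theta_-$ on $\R$. Under the density proportional to $e^{-V_p}$, the variable $\theta_+$ is zero with probability $1-p$ and is otherwise standard exponential. Perturb the log-density by $y\theta_+$, where $|y|\le\kappa$. The function $\kappa V_p+y\theta_+$ is convex. For $|t|<1/\kappa$,
\[
\log\E e^{ty\theta_+}=\log\{1-(1-p)ty\}-\log(1-ty),
\]
and the second derivative of this expression in $t$ is
\[
\frac{y^2}{(1-ty)^2}-\frac{(1-p)^2y^2}{\{1-(1-p)ty\}^2}=\int_{1-p}^1\frac{2cy^2}{(1-cty)^3}\,dc .
\]
By \eqref{eq:dd}, the value of $\rho_\alpha$ for this perturbation is
\begin{equation}\label{eq:laplace}
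y^2\int_{1-p}^1c\,\Phi(cy)\,dc=(1+o(1))\,p\,y^2\,\Phi(y)\qquad\text{as }p\to0 .
\end{equation}
The $o(1)$ is uniform over $|y|\le\kappa$, since $\Phi$ is continuous and positive there.

Now take the maps of Lemma~\ref{lem:reduction}, a rational $\beta>0$ and an integer $N>\beta$. Let $\theta$ have coordinates $\theta_{u,i,n}$ for $u\in\mathcal U$, $i\in[L]$ and $n\in[N]$. Define
\[
V(\theta)=\sum_{u,i,n}V_p(\theta_{u,i,n}),\qquad
\lambda^\top T(\theta)=\kappa\sum_{u,i,n}x_{u,i}(\lambda)\,(\theta_{u,i,n})_+,\qquad
p=\frac{\beta}{N|\mathcal U|}.
\]
By Lemma~\ref{lem:reduction}(i), $|x_{u,i}|\le1$ on $\Gamma$, so Assumption~\ref{ass:curv} holds. Each candidate is a product of asymmetric Laplace distributions, and $\rho_\alpha$ is additive over products. By \eqref{eq:laplace}, once $N$ exceeds a constant depending on $(\alpha,\kappa,\beta,\zeta)$,
\[
(1-\zeta)\beta\kappa^2G(\lambda)\le\rho_\alpha(\lambda)\le(1+\zeta)\beta\kappa^2G(\lambda),
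\qquad
G(\lambda):=\frac1{|\mathcal U|}\sum_{u,i}x_{u,i}^2\,\Phi(\kappa x_{u,i}).
\]
The function $\Phi$ is positive and increasing on $[-\kappa,\kappa]$. Lemma~\ref{lem:reduction} therefore gives
\begin{align*}
\text{YES:}\qquad&\max_\Gamma G\ge G_{\mathrm{yes}}:=(1-\zeta)^2\,\Phi(\kappa(1-\zeta)),\\
\text{NO:}\qquad&\max_\Gamma G\le G_{\mathrm{no}}:=(2/\pi+10C_0\zeta)\,\Phi(2\kappa\zeta)+\zeta\,\Phi(\kappa).
\end{align*}
As $\zeta\to0$, the ratio $G_{\mathrm{yes}}/G_{\mathrm{no}}$ tends to $\pi\Phi(\kappa)/2=r^\star>r$. Fix $\zeta$ so small that $(1-\zeta)G_{\mathrm{yes}}>r(1+\zeta)G_{\mathrm{no}}$. Then fix a rational $\beta$ with
\[
\frac{b}{(1-\zeta)\kappa^2G_{\mathrm{yes}}}\le\beta\le\frac{b}{r(1+\zeta)\kappa^2G_{\mathrm{no}}},
\]
and finally fix $N$. None of these constants depends on the instance. YES instances have $S^\alpha(\Gamma)\ge b$, and NO instances have $S^\alpha(\Gamma)\le b/r$.
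\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We may assume that $r$ and $\zeta$ are rational. Let the $\theta_{u,i}$ be independent standard exponential variables under the reference, and let $\lambda^\top T=(1-\zeta)\sum_{u,i}x_{u,i}(\lambda)\theta_{u,i}$. Both $V$ and $T$ are linear on the positive orthant, so Assumption~\ref{ass:curv} holds. With $F(y)=-y-\log(1-y)$,
\[
\rho_0(\lambda)=\sum_{u,i}F\big((1-\zeta)x_{u,i}\big),\qquad
0\le F(y)\le\frac{y^2}{2(1-|y|)}\quad(|y|<1).
\]
In a NO instance, each $u$ that satisfies the bounds in Lemma~\ref{lem:reduction}(iii) contributes at most $1$. Each other $u$ contributes at most $1/(2\zeta)$. Hence $S^0(\Gamma)\le\frac32|\mathcal U|$. In a YES instance, $S^0(\Gamma)\ge|\mathcal U|F((1-\zeta)^2)$, which exceeds $b:=\frac32r|\mathcal U|$ when $\zeta$ is small enough.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tv}}\label{app:tv}

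\begin{proof}
The Hellinger affinity of $\Pref$ and $\Pcand$ is $A=e^{-\rho_{1/2}(\lambda)/4}$, and
\[
1-A\le\mathrm{TV}(\Pref,\Pcand)\le\sqrt{1-A^2}\le\sqrt{\rho_{1/2}(\lambda)/2}.
\]
Apply Theorem~\ref{thm:main}(b) with $\alpha=1/2$, $b=4\log(1/\epsilon)$ and $r=b/(2\epsilon^2)$, taking $\kappa$ so close to $1$ that $r^\star>r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

\begin{proof}
Fix $\lambda\in\Gamma$ and drop it from the notation. Let $\mu_j$, $\sigma_j^2$ and $\psi_j$ be the mean, variance and centred cumulant generating function of $h$ under $\tilde\Pi_j$. Then $\sigma^2=\sum_j\omega_j(\mu_j^2+\sigma_j^2)$, so $\mu_j^2+\sigma_j^2\le\sigma^2/\omega$. Implied constants below depend only on $(\alpha,\kappa,\omega)$.

For small $\sigma$ and $|t|\le t_\alpha$, Proposition~\ref{prop:ray} gives $\psi_j''(t)\le(1+O(\sigma))\sigma_j^2(1-\kappa|t|)^{-3}$. In particular, $\psi_j(t)$ and $\psi_j'(t)$ are $O(\sigma_j^2)$. Since $\E e^{th}\ge1$,
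\[
\psi''(t)\le\E[h^2e^{th}]
=\sum_j\omega_je^{t\mu_j+\psi_j(t)}\big\{\psi_j''(t)+(\mu_j+\psi_j'(t))^2\big\}
\le\frac{(1+O(\sigma))\,\sigma^2}{(1-\kappa|t|)^3}.
\]
The proof of Proposition~\ref{prop:bracket} uses Assumption~\ref{ass:curv} only through such a bound. Its conclusions therefore hold with new constants $c_1,C_1,C_2$, and with $\overline S(\sigma)$ replaced by $(1+C_2\sigma)\Phi(\kappa)\sigma^2/2$ for $\sigma\le c_1$ and by $\infty$ otherwise.

For any value of $\sigma$, Proposition~\ref{prop:ray} also gives
\[
\E h^4\le8\sum_j\omega_j\big\{64\sigma_j^2(\sigma_j^2+\kappa^2)+\mu_j^4\big\}\le\frac{512}{\omega}\,\sigma^2(\sigma^2+\kappa^2).
\]
Hence \eqref{eq:sdp} holds with probability at least $1-\eta$ once $\tau$ is replaced by $8\tau/\omega$ in the definition of $\varepsilon$. The first two paragraphs of Appendix~\ref{app:alg} now apply with the new $\overline S$ and with $C$ multiplied by $8/\omega$.
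\end{proof}

\subsection{Proof of Proposition~\ref{prop:interp}}\label{app:interp}

\begin{proof}
For (i), we may assume $S^0(\Gamma)<\infty$. Let $q=\tilde\pi^\lambda/\pref=e^{h_\lambda-\rho_0(\lambda)}$. Then
\[
q-1-h_\lambda=(q-1-\log q)-\rho_0(\lambda).
\]
The bracket is non-negative and has mean $\rho_0(\lambda)$. Multiplying by $f$ and taking expectations gives
\[
\big|\E_{\Pcand}f-\E f-\lambda^\top\Cov(T,f)\big|\le\rho_0(\lambda)\le S^0(\Gamma).
\]
The extreme values of $\lambda^\top\Cov(T,f)$ on $\Gamma$ are $\pm\|\Cov(T,f)\|_1$, which proves (i).

For (ii), apply the Poincar\'e inequality to $h_\lambda$, maximise over $\Gamma$, and use Proposition~\ref{prop:bracket}.
\end{proof}

\end{document}
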